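# Coordinate Search and Decaying Noise: The Cost of Reaching Stencil Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to factors polynomial in the dimension $N$, how much decaying noise can slow coordinate search on $\|x\|^2/2$. The search moves to the best point of the full stencil and halves the scale $h$ on stencil failure. Suppose the noise varies by at most $\beta h^2$ on each sampled stencil, where $0<\beta\le1$. Then, for almost every initial iterate, the long-run average number of iterations per scale is at most $5N(1+\beta)^N$. We construct one continuous noise function that attains this bound, up to a polynomial factor, for almost every initial iterate. We use it to separate coordinate search exponentially from the implicit filtering Gauss-Newton method on a least squares problem.

## 1. Introduction

This paper asks how far the convergence theory of coordinate search for noisy functions can be strengthened to a bound on cost.

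Kelley [10] develops implicit filtering from coordinate search. For an objective $f=f_s+\phi$, with $f_s$ smooth, both analyses rest on the assumption that the noise $\phi$ is $o(h)$ on the stencils of radius $h$ that are sampled (see also [3]). Kelley uses a convex quadratic to explain how coordinate search ignores such noise, and points out that the convergence theorem does not distinguish the two methods. Rates are proved for implicit filtering under stronger decay assumptions [4, 10].

We take $f_s(x)=\|x\|^2/2$ and noise of size at most $\beta h^2$, with $0<\beta\le1$. This is much less noise than the convergence theory allows. We construct a continuous $\phi$ for which, from almost every initial iterate, each stencil failure occurs at exactly the same point as it would without noise. Yet the average number of iterations per scale rises from at most $N+1$ to $(1+\beta)^N$, up to polynomial factors. We also prove that the base $1+\beta$ cannot be increased.

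We then consider the residual $R_s(x)=x$, computed with relative error $\eta$. For $N\ge4$, suitable parameters, and initial iterates in a fixed ball, coordinate search and the implicit filtering Gauss-Newton method (IFGN) of [10] have the same threshold for guaranteed convergence, $\eta\approx2/(9N)$. Below it IFGN needs $O(N)$ evaluations per scale. The worst-case average cost of coordinate search is polynomial only when $\eta=O(\log N/N^2)$.

Earlier results leave this cost open. The grid argument [13] shows that each scale ends, and the local theory [6] bounds the error when it does. The complexity bounds of [11, 14] require sufficient decrease. The survey [7] covers these results and those for bounded noise.

Exponentially long descents on the Boolean cube are well known. They can be obtained from long induced paths [1, 9] or from structured objectives [5, 12]. They transfer to coordinate search if the minimizer is placed at the center of a grid cell, where all $2^N$ corners tie. This requires a specially placed grid, whereas our function is fixed before the initial iterate is chosen. We borrow the idea of draining a landscape into a long path from [9]. Our use of extra coordinates to keep a path from touching itself is in the spirit of the embeddings in [2]. The additional work here is to fit a path of nearly maximal length into a thin shell between level sets of $f_s$, for most positions of the grid and at every scale.

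The example is adversarial and the polynomial factor in the lower bound is large. The results concern what can be guaranteed in high dimension, and do not predict performance on a particular application.

We prove the upper bound in § 2 and construct the example in § 3. The least squares problem is treated in § 4.

## 2. Coordinate Search

### 2.1 The Algorithm and the Noise

In this section and the next,
$$
f(x)=f_s(x)+\phi(x),\qquad f_s(x)=\|x\|^2/2,\qquad x\in\mathbb R^N,
$$
where $\|\cdot\|$ is the Euclidean norm.

An iteration evaluates $f$ on the stencil $S(x,h)=\{x\pm he_j: 1\le j\le N\}$. If no value is smaller than $f(x)$, we have **stencil failure** and $h$ is halved. Otherwise $x$ is replaced by a minimizer of $f$ on the stencil, with ties broken by a fixed order of the directions. The scales are $h_n=2^{-n}$, $n\ge0$. Let $T_n$ be the number of iterations at scale $h_n$, including the one that fails, and let
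$$
\overline T_m=\frac1m\sum_{n=0}^{m-1}T_n .
$$

**Assumption 2.1** *There is $\beta\in(0,1]$ such that, at every iteration, the values of $\phi$ on $S(x,h)\cup\{x\}$ lie in an interval of length $\beta h^2$.*

The restriction $\beta\le1$ says that the variation of the noise does not exceed the second difference of $f_s$.

Call the initial iterate $x_0$ **generic** if none of its coordinates is a dyadic rational. At scale $h_n$ we use the variable $y=x/h_n$. The iterates lie on the grid $u^n+\mathbb Z^N$, where the **offset** $u^n$ is $2^nx_0$ reduced modulo $\mathbb Z^N$ to $(-1/2,1/2)^N$. We consider only offsets with $0<|u_i|<1/2$, which is the case for generic $x_0$.

For an offset $u$ and $A\subset\{1,\dots,N\}$, define
$$
c_i=1-2|u_i|,\qquad c(A)=\sum_{i\in A}c_i,\qquad y(u,A)=u-\sum_{i\in A}\operatorname{sgn}(u_i)e_i .
$$
We call $c_i$ and $c(A)$ **weights**. The points $y(u,A)$ are the grid points in $(-1,1)^N$, and
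$$
\|y(u,A)\|^2=\|u\|^2+c(A). \tag{1}
$$

Let $k_\beta(u)$ be the number of indices with $c_i\le\beta$. If $u$ is uniformly distributed, the $c_i$ are independent and uniform on $(0,1)$. Hence $k_\beta$ is binomial with mean $\beta N$, and
$$
\mathbb E\,2^{k_\beta}=(1+\beta)^N,\qquad \mathbb E\,4^{k_\beta}=(1+3\beta)^N. \tag{2}
$$

We use Birkhoff's theorem in the following form [15]. Multiplication by two on a torus preserves Lebesgue measure and is ergodic. Therefore the averages of a bounded measurable function along almost every orbit converge to its mean.

### 2.2 An Upper Bound

Assumption 2.1 implies that every move $y\to y_+$ satisfies
$$
\|y_+\|^2\le\min_{z\in S(y,1)}\|z\|^2+2\beta=\|y\|^2-(2\|y\|_\infty-1)+2\beta. \tag{3}
$$
It also implies that stencil failure requires $\|y\|_\infty\le1/2+\beta$. This describes a cube of side $1+2\beta$, but the number of iterations is governed by the smaller cube of side $1+\beta$.

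**Lemma 2.1** *Let $0<\beta\le1$ and $t=(1+\beta)/2$. Any sequence of distinct points of $u+\mathbb Z^N$ that moves by unit coordinate steps satisfying (3) is finite. If its first point has $\|y\|_\infty\le t+2$, it has at most $(4N+1)2^{k_\beta(u)}$ terms.*

*Proof.* The cube $Q=[-t,t]^N$ contains $2^{k_\beta(u)}$ grid points. Write $y=\Pi(y)+v(y)$, where $\Pi$ replaces each coordinate by the nearest grid value in $[-t,t]$. A step changes at most one entry of the integer vector $v$, and changes it by at most one.

If $|v_i|$ increases, then $|(y_+)_i|>t$ and
$$
\|y_+\|^2-\|y\|^2=2|(y_+)_i|-1>\beta .
$$
If $y\notin Q$, then $2\|y\|_\infty-1>\beta$, and (3) gives $\|y_+\|^2-\|y\|^2<\beta$. So while $v\ne0$, every change in $v$ reduces $\|v\|_1$. Once $v$ has vanished, $\|v\|_1\le1$ from then on.

Thus $v$ takes at most $\|v^0\|_1+2N+1$ values, where $v^0$ is its first value. Each value corresponds to at most $2^{k_\beta(u)}$ points. The hypothesis on the first point gives $\|v^0\|_1\le2N$. □

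**Theorem 1** *Let $x_0$ be generic and let Assumption 2.1 hold. Then $T_0$ is finite and*
$$
T_n\le5N\,2^{k_\beta(u^n)}\qquad(n\ge1).
$$
*For all $x_0$ outside a null set that does not depend on $\phi$, Assumption 2.1 implies*
$$
\limsup_{m\to\infty}\overline T_m\le5N(1+\beta)^N .
$$

*Proof.* The iterates at one scale are distinct because $f$ decreases. After a stencil failure, the next scale begins with $\|y\|_\infty\le1+2\beta\le t+2$. Apply Lemma 2.1, and then Birkhoff's theorem and (2). □

**Remark:** Implicit filtering also reduces the scale when the central difference gradient $\nabla_hf$ is small. Such a test is enough to remove the exponential factor. Suppose coordinate search also halves $h$ when $\|\nabla_hf\|_\infty\le2h$, and that Assumption 2.1 holds for the modified method. Then $\|\nabla_hf/h-y\|_\infty\le1/2$. Moves are made only when $\|y\|_\infty>3/2$, and by (3) each one reduces some $|y_i|$. Each scale ends with $\|y\|_\infty\le5/2$, so $T_n\le5N+1$ for $n\ge1$.

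## 3. A Matching Example

**Theorem 2** *There are an absolute constant $C$ and nonnegative numbers $\epsilon_N\to0$ with the following property. For every $N\ge2$ and $0<\beta\le1$ there is a bounded continuous $\phi$ with*
$$
-(24+\epsilon_N)\frac{\beta}{N}\,f_s\le\phi\le0 \tag{4}
$$
*such that:*

*(a) For every generic $x_0$, we have $-\beta h^2\le\phi\le0$ on each sampled stencil and at its center. Each stencil failure occurs at the same point as for $\phi=0$.*

*(b) If $x_0$ is uniform on $(-1,1)^N$, then for each $n\ge0$, with probability at least $1-5/N$,*
$$
T_n\ge N^{-C}\,2^{k_\beta(u^n)} .
$$

*(c) For almost every $x_0\in\mathbb R^N$,*
$$
\lim_{m\to\infty}\overline T_m\ge N^{-C}(1+\beta)^N .
$$

For fixed $\beta$, Theorems 1 and 2 show that a typical scale of this example takes $2^{(\beta+o(1))N}$ iterations, while the mean is $(1+\beta+o(1))^N$.

### 3.1 Long Paths in a Thin Band

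We regard sets of indices as vertices of the Boolean cube. Two sets are neighbors if they differ in one element. A family of sets is connected if the subgraph it induces is connected. A path is **induced** if only consecutive vertices on it are neighbors.

**Lemma 3.1** *If $c_i\le w/2$ for all $i\in V$, then $\{A\subset V: a\le c(A)\le a+w\}$ is connected.*

*Proof.* To go from $A$ to $A'$, change the elements of their symmetric difference one at a time. While both an insertion and a deletion remain, insert if the current weight is at most $a+w/2$, and delete otherwise. After that, the weight moves monotonically to $c(A')$. □

To obtain the sharp base we need a band whose width is close to the largest weight, rather than twice that weight. We achieve this by using a few coordinates as counterweights.

**Lemma 3.2** *Let $V$ and $W$ be disjoint, with $c_i\le b$ on $V$, $c_i\le b/2$ on $W$, and $c(W)\ge b$. Suppose consecutive values in $\{c(A):A\subset W\}$ differ by at most $\sigma$. Define*
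$$
\begin{aligned}
\mathcal B&=\{A\subset V\cup W: a\le c(A)\le a+b+\sigma\},\\
\mathcal B'&=\{A\subset V: a-c(W)\le c(A)\le a+b+\sigma\}.
\end{aligned}
$$
*If $\mathcal K\subset\mathcal B'$ is connected, then $\{A\in\mathcal B:A\cap V\in\mathcal K\}$ is connected and projects onto $\mathcal K$. Moreover, $\mathcal B$ is connected.*

*Proof.* Any closed interval of length at least $\sigma$ that meets $[0,c(W)]$ contains the weight of a subset of $W$. So the fiber of $\mathcal B$ over each $A\in\mathcal B'$ is nonempty. It is connected by Lemma 3.1.

Let $A\subset A'$ be neighbors in $\mathcal B'$. The interval $[a-c(A),\,a+b+\sigma-c(A')]$ has length at least $\sigma$ and meets $[0,c(W)]$. A subset of $W$ with weight in this interval gives an edge between the two fibers. This proves the first assertion.

Finally, $\mathcal B$ projects into $\mathcal B'$, which is connected by Lemma 3.1. □

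From now on let $\ell=\lceil\log_2N\rceil$ and $r=6\ell+1$.

**Lemma 3.3** *Let $D,L\subset\{1,\dots,N\}$ be disjoint, with $|L|=3r$. Let $\mathcal H$ be a nonempty connected family of subsets of $D$. There is a connected family $\mathcal K$ of subsets of $D\cup L$ such that $A\cap D\in\mathcal H$ for all $A\in\mathcal K$, and two members of $\mathcal K$ are at distance at least $|\mathcal H|-1$ in $\mathcal K$.*

*Proof.* Let $v_0,\dots,v_M$, with $M=2(|\mathcal H|-1)$, be a depth-first walk around a spanning tree of $\mathcal H$. Put $v_{-2}=v_{-1}=v_0$. No vertex occurs more than $|D|+3\le N$ times.

Assign to each index $i$ a word $\chi_i\in\{0,1\}^r$ with an even number of ones. Do this so that $\chi_i\ne\chi_{i'}$ whenever $i\ne i'$ and $v_i,v_{i'}$ have Hamming distance at most five. A greedy assignment works, since each index conflicts with fewer than $N^6\le2^{r-1}$ others.

Split $L$ into three registers of $r$ bits, numbered modulo three. For $0\le j\le M$, let $\Sigma_j$ be the subcube in which the $D$-part is $v_j$, registers $j-1$ and $j-2$ hold $\chi_{j-1}$ and $\chi_{j-2}$, and register $j$ is free. The member of $\Sigma_j$ whose free register holds $\chi_j$ has a neighbor in $\Sigma_{j+1}$. Hence $\mathcal K=\bigcup_j\Sigma_j$ is connected.

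Suppose a member of $\Sigma_j$ is equal or adjacent to a member of $\Sigma_{j'}$. Some register is fixed in both subcubes. It holds $\chi_i$ in one and $\chi_{i'}$ in the other, where $i\in\{j-1,j-2\}$ and $i'\in\{j'-1,j'-2\}$. These words differ in at most one bit, so by parity they are equal. Also, $v_i$ and $v_{i'}$ are within distance $2+1+2=5$. Therefore $i=i'$, and $|j-j'|\le1$. It follows that a path in $\mathcal K$ from $\Sigma_0$ to $\Sigma_M$ has at least $M$ edges. □

### 3.2 The Construction at One Scale

Set
$$
\sigma=2250\,\ell/N,\qquad b=\beta-\sigma,
$$
and assume in this subsection that $\beta\ge5\sigma$. Then $b\ge4\sigma$ and $N\ge11250\,\ell$.

Let $s_j=(2/3)^jb/2$, and let $j_*$ be the least index with $s_{j_*}\le\sigma$. Then $1\le j_*\le2\ell$. Each interval $J_j=(s_{j+1},s_j]$, $0\le j\le j_*$, has length at least $2\sigma/9=500\ell/N$. In particular $J_0=(b/3,b/2]$.

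Call an offset $u$ **good** if its weights $c_i$ are distinct and

- each $J_j$ contains at least $250\ell$ of them,
- $(b,\beta]$ contains at most $9000\ell$ of them, and
- $\|u\|^2>N/12-\sqrt{N\ell}$.

Steepest descent on the Boolean cube means moving to a lowest neighbor as long as this reduces the value.

We use the standard tail bounds that follow from [8]. A sum of $n$ independent variables, each with range of length $d$, deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/(nd^2)}$. A binomial variable with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. One with mean at most $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.

**Lemma 3.4** *For good $u$ there are a family $\mathcal P$ and a function $\rho:\mathcal P\to\mathbb R$ such that the functions*
$$
g_\theta(A)=\begin{cases}\min\{c(A),\rho(A)+\theta\},&A\in\mathcal P,\\ c(A),&A\notin\mathcal P,\end{cases}\qquad 0\le\theta\le2\beta,
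$$
*have the following properties.*

*(i) We have $c-(2\beta-\theta)\le g_\theta\le c$. If $|A|\le1$ then $g_\theta(A)=c(A)$, and if $A\ne\emptyset$ then $g_\theta(A)>0$.*

*(ii) Every nonempty set has a neighbor at which $g_\theta$ is smaller.*

*(iii) With probability at least $1-3/N$, steepest descent on $g_0$ from a uniformly random set visits at least $N^{-C_0}2^{k_\beta(u)}$ sets. Here $C_0$ is an absolute constant.*

*Proof.* **The coordinates.** Partition $I=\{i:c_i\le b\}$ into four sets.

- $W$ has one index with weight in each of $J_1,\dots,J_{j_*}$, and $72+18r$ indices with weights in $J_0$.
- $L$ has $3r$ indices with weights in $J_0$.
- $X$ has eight indices with weights in $J_0$.
- $D$ is the rest of $I$.

This uses $101+126\ell\le250\ell$ weights from $J_0$, and
$$
|D|\ge k_\beta(u)-9252\,\ell . \tag{5}
$$

The subset weights of $W$ have gaps at most $\sigma$. To see this, add its elements in increasing order of weight. The property is preserved whenever the new weight is at most $\sigma$ plus the current total. Just before an element from $J_j$ is added, $\sigma$ plus the total is at least $s_j$. This holds for $j=j_*$, and it persists because $s_j+s_{j+1}\ge s_{j-1}$.

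**The path.** Group the subsets of $D$ by the value of $\lfloor c(A)/b\rfloor$. There are at most $N$ groups. Let $[a_0,a_0+b)$ be the range of the lowest group with at least $2^{|D|}/N^2$ members. By Lemma 3.1,
$$
\mathcal H=\{A\subset D:a_0\le c(A)\le a_0+2b\}
$$
is connected. Take $\mathcal K$ from Lemma 3.3 and add $X$ to each of its members. Their weights then lie in $[a_0,a]$, where
$$
a=a_0+(6+3r/2)\,b .
$$

Since $c(W)\ge a-a_0$, Lemma 3.2 applies with $V=D\cup L\cup X$. The band $\mathcal B$ is connected, and so is the part of it that lies over $\mathcal K$. Within that part, take a shortest path between the fibers over the two distant members of $\mathcal K$. It is an induced path $p_1,\dots,p_Z$ in $\mathcal B$, every vertex of which contains $X$, and
$$
Z\ge|\mathcal H|\ge2^{|D|}/N^2. \tag{6}
$$

**The values.** Fix an index $j\in\{1,\dots,Z\}$, to be chosen below. Let $q_1,\dots,q_8$ be obtained from $p_j$ by deleting the elements of $X$ one at a time. We call these sets the exit. Let $\mathcal P=\mathcal B\cup\{q_1,\dots,q_8\}$, and rank its members from lowest to highest as follows.

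1. First come $q_8,\dots,q_1$.
2. Next come the $p_i$, in order of $|i-j|$.
3. Last come the other members of $\mathcal B$, in order of their distance in $\mathcal B$ from the path.

Ties are broken by an order that does not depend on $j$. Let $\rho$ be strictly increasing in rank, with values in $(a-b-\sigma,\,a-b)$.

On $\mathcal P$ we have $c-\rho\le2b+2\sigma=2\beta$ and $\rho>b$. Members of $\mathcal P$ are subsets of $I$, so one with at most one element would have weight at most $b$. This gives (i).

If $A\ne\emptyset$ and $g_\theta(A)=c(A)$, deleting any element reduces $g_\theta$. This case includes $q_8$, because
$$
c(q_8)<a+b+\sigma-8b/3\le a-b-\sigma .
$$
If $g_\theta(A)<c(A)$, then $A\in\mathcal P\setminus\{q_8\}$. Such a set has a neighbor of lower rank, where $g_\theta$ is smaller. This gives (ii).

**Entering the band.** Let the initial set $A$ be uniformly random. By the choice of $a_0$, we have $c(A\cap D)\ge a_0$ except with probability $1/N$. Except with probability $e^{-(72+18r)/8}\le1/N$, the set $A$ contains at least a quarter of the elements of $W$ with weights in $J_0$. In that case $c(A\cap W)\ge(72+18r)b/12=a-a_0$. So with probability at least $1-2/N$,
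$$
c(A\cap I)\ge a. \tag{7}
$$

Fix $A$ satisfying (7). Steepest descent on $c$ repeatedly deletes the heaviest element. It passes through $A\cap I$ and then takes steps of size at most $b$, so it meets $\mathcal B$. Before it does, all neighbors of the current set have weight at least $a$. All neighbors of members of $\mathcal B$ have weight at least $a-b$, which exceeds every value of $\rho$.

Define a reference run from $A$ as follows. It deletes the heaviest element until it is in $\mathcal B$ or has a neighbor in $\mathcal B$. From then on it moves to the neighbor in $\mathcal B$ that is closest to the path, with the fixed tie-breaking order. It stops as soon as it is on or adjacent to the path. This run does not depend on $j$. By the preceding paragraph, steepest descent on $g_0$ follows it as long as the current set is neither in the exit nor adjacent to it.

**Choosing the exit.** Let $s=\lfloor Z/N^{12}\rfloor$, and suppose first that $s\ge1$. Let $U$ consist of the first $s$ sets of the reference run, together with every $p_i$ within $s$ places of a path vertex that is equal or adjacent to the last set of that run. Then $U$ does not depend on $j$, and
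$$
|U|\le s+(N+1)(2s+1)\le4Ns .
$$

Suppose $p_j$ has Hamming distance greater than nine from $U$. Then no member of $U$ is in the exit or adjacent to it. Steepest descent follows the reference run and, if that ends, moves along the path one place at a time, because the path is induced. Its first $s$ sets therefore lie in $U$. None of them is empty, so it visits at least $s+1$ sets.

At most $4Ns(N+1)^9\le sN^{11}\le Z/N$ indices $j$ violate the distance condition. Averaging over $A$, there is one $j$ for which the condition fails with probability at most $1/N$. We choose that $j$.

Thus, with probability at least $1-3/N$, descent visits at least $s+1\ge Z/N^{12}$ sets. This is trivially true for any $j$ if $s=0$. Now (iii) follows from (5), (6), and $2^\ell\le N^2$. □

### 3.3 The Construction at All Scales

*Proof of Theorem 2.* If $\beta<5\sigma$, then $(1+\beta)^N\le e^{11250\ell}$ is at most a fixed power of $N$. We may then take $\phi=0$. Since $T_n\ge1$, part (b) follows from (2) and Markov's inequality, and the limit in (c) exists by the ergodic argument below. We therefore assume $\beta\ge5\sigma$.

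**Most offsets are good.** We use two probability laws for $u$. One is the uniform law $\mathbb P$. The other, $\widetilde{\mathbb P}$, has density $(1+\beta)^{-N}2^{k_\beta(u)}$. Under either law the $c_i$ are independent, with a nonincreasing density that lies between one and two on $(0,\beta]$.

Hence the expected number of weights in each $J_j$ is at least $500\ell$, and the expected number in $(b,\beta]$ is at most $4500\ell$. The mean of $u_i^2=(1-c_i)^2/4$ is at least $1/12$. Under either law, $u$ fails to be good with probability at most
$$
(2\ell+1)e^{-500\ell/8}+e^{-1500\ell}+e^{-32\ell}\le1/N .
$$

**The noise.** The choices in Lemma 3.4 depend only on finitely many comparisons, either between two weights $c_i$ or between a weight $c(A)$ and a constant. Remove from the good set the hyperplanes on which these comparisons change, orthant by orthant. What remains is an open set $\Omega$ of the same measure, on which $\mathcal P$ and $\rho$ can be taken locally constant. Put
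$$
\theta(u)=2\beta\max\{0,\,1-\operatorname{dist}(u,\mathbb R^N\setminus\Omega)/\delta\}.
$$
Choose $\delta>0$ so small that $\Omega_0=\{u:\theta(u)=0\}$ has probability at least $1-2/N$ under both laws. Define
$$
\psi(y(u,A))=g_{\theta(u)}(A)-c(A)\qquad(u\in\Omega),
$$
and set $\psi=0$ elsewhere.

By Lemma 3.4(i), $\psi$ tends to zero as $u$ approaches the boundary of $\Omega$. So $\psi$ is continuous on $\mathbb R^N$, and $-2\beta\le\psi\le0$. Moreover, $\psi(y)\ne0$ implies
$$
\|y\|_\infty<1,\qquad |y_i|>1/2\ \text{ for at least two indices }i,\qquad \|y\|^2>N/12-\sqrt{N\ell}. \tag{8}
$$
Let
$$
\phi(x)=\frac12\sum_{n\ge0}4^{-n}\psi(2^nx).
$$
By (8), at most one term is nonzero at any point, and
$$
|\phi(x)|\le\frac{2\beta}{N/12-\sqrt{N\ell}}\,f_s(x).
$$
This proves (4) and continuity at the origin. The sum is locally finite elsewhere.

**The iterates.** Let $x_0$ be generic. At scale $h_n$,
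$$
2h_n^{-2}f(h_ny)=\|y\|^2+\sum_{j\ge-n}4^{-j}\psi(2^jy). \tag{9}
$$
The terms with $j>0$ vanish at every grid point except $u^n$, where they can only lower the value.

For $n=0$ there are no terms with $j<0$. A grid point at which the noise vanishes has a lower neighbor unless it is $u^0$. Together with Lemma 3.4(i) and (ii), this shows that $u^0$ is the only grid point at which the stencil fails. The level sets of $f$ are bounded, so the first scale ends there. Also, $-\beta\le\phi\le0$ everywhere.

Suppose now that an iterate at scale $h_n$ lies in $(-1,1)^N$. Each point of its stencil has at most one coordinate larger than one in modulus. By (8), the terms of (9) with $j<0$ vanish on the stencil and at its center. Hence $-\beta h_n^2\le\phi\le0$ at these points. A stencil point outside $(-1,1)^N$ has no noise and has larger norm than the center, so it is never selected.

By (1), the search at this scale is therefore steepest descent on $g_{\theta(u^n)}$, or on $c$ if $u^n\notin\Omega$. It ends at $y=u^n$, and the next scale begins at $2u^n\in(-1,1)^N$. Induction proves (a).

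**The cost.** For $n\ge1$, scale $h_n$ begins at the point $y^n$ obtained by reducing $2^nx_0$ modulo $2\mathbb Z^N$ to $(-1,1)^N$. This also holds for $n=0$ if $x_0\in(-1,1)^N$. Thus $T_n=T(y^n)$, where $T$ is a bounded measurable function that does not depend on $n$.

If $x_0$ is uniform on $(-1,1)^N$, so is $y^n$. Writing $y^n=y(u,A)$, the variables $u$ and $A$ are then uniform and independent. Lemma 3.4(iii) and $\mathbb P(\Omega_0)\ge1-2/N$ give (b). The same lemma gives
$$
\mathbb E\,T\ge\Big(1-\frac3N\Big)N^{-C_0}\int_{\Omega_0}2^{k_\beta(u)}\,du
=\Big(1-\frac3N\Big)N^{-C_0}(1+\beta)^N\,\widetilde{\mathbb P}(\Omega_0).
$$
Birkhoff's theorem on $\mathbb R^N/2\mathbb Z^N$ now gives (c). □

## 4. A Least Squares Problem

We now impose a condition on the noise that does not refer to the iterates. Let
$$
f(x)=\tfrac12\|R(x)\|^2,\qquad R(x)=x+\Phi(x),\qquad\|\Phi(x)\|\le\eta\|x\|, \tag{10}
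$$
where $0<\eta<1$. Define
$$
\gamma=\frac{4\eta}{(1+\eta)^2},\qquad\lambda=\gamma N .
$$
At any scale, the function $F(y)=2f(hy)/((1+\eta)h)^2$ satisfies
$$
(1-\gamma)\|y\|^2\le F(y)\le\|y\|^2. \tag{11}
$$

### 4.1 The Convergence Threshold

At each scale, IFGN [10] repeats the following at most $pmax$ times. It computes the central difference Jacobian $J=\nabla_hR(x)$. It leaves the scale on stencil failure or if $\|J^TR(x)\|<\tau h$. Otherwise it performs a line search along $d=-(J^TJ)^{-1}J^TR(x)$, accepting the full step if
$$
f(x+d)-f(x)<\alpha\,(J^TR(x))^Td. \tag{12}
$$
We run it with the scales $h_n=2^{-n}$.

**Theorem 3** *Let $N\ge4$, $pmax\ge3$, $0\le\tau\le3\sqrt N/8$, and $0<\alpha\le1/10$.*

*If $\lambda<8/9$, (10) holds, and $\|x_0\|\le3\sqrt N/2$, then coordinate search and IFGN both leave scale $h_n$ at a point with $\|x\|\le3\sqrt N\,h_n/4$. IFGN makes at most $pmax\,(2N+1)$ new evaluations per scale.*

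*If $\lambda\ge8/9$, there are a $\Phi$ satisfying (10) and a nonzero $x_0$ in the same ball from which neither method ever moves.*

*Proof.* By (11), stencil failure implies
$$
2\|y\|_\infty-1\le\gamma\|y\|^2. \tag{13}
$$
Let $\lambda<8/9$. Suppose $\|y\|\le3\sqrt N/2$ and that (13) holds, and put $t=\|y\|_\infty$. Then $2t-1<2$, so $t<3/2$. Also $2t-1<8t^2/9$, which says that $(4t-3)(2t-3)>0$. Hence
$$
\|y\|_\infty<3/4. \tag{14}
$$
By induction, it suffices to show that a scale that begins with $\|y\|\le3\sqrt N/2$ ends with $\|y\|\le3\sqrt N/4$.

For coordinate search, (11) shows that every move satisfies
$$
(1-\gamma)\|y_+\|^2\le\|y\|^2-(2\|y\|_\infty-1). \tag{15}
$$
So $\|y\|$ decreases strictly until the first iterate $y^*$ that satisfies (13). Coordinate $i$ can take at most $|y_i|+1/2$ such steps, so there are at most $2N$ in all. Later iterates at this scale satisfy
$$
(1-\gamma)\|y\|^2\le\|y^*\|^2\le9N/16. \tag{16}
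$$
Since $\gamma<2/9$, they remain in the ball of radius $3\sqrt N/2$. The scale therefore ends, and (14) holds when it does.

For IFGN, $\gamma<2/9$ gives $\eta<0.063$, and then $\eta N=\lambda(1+\eta)^2/4<0.252$. Write $J=\mathrm{Id}+G$. Each column of $G$ has norm at most $\eta(\|y\|^2+1)^{1/2}$. Thus, in the ball,
$$
\|G\|\le\eta N\sqrt{9/4+1/N}<0.4 .
$$
It follows that $x+d=J^{-1}(Gx-\Phi(x))$ satisfies $\|x+d\|\le0.78\|x\|$. By (11), $f(x+d)\le0.79f(x)$. The right side of (12) equals $-2\alpha f(x)$, so the full step is accepted.

Three such steps at least halve $\|x\|$. If the scale ends by stencil failure, (14) applies. If it ends by the gradient test, then $\|J^TR(x)\|\ge\|x\|/2$ gives $\|y\|<2\tau\le3\sqrt N/4$.

Finally, let $\lambda\ge8/9$. Take $x_0=\frac34(1,\dots,1)^T$, with $\Phi(x_0)=-\eta x_0$ and $\Phi(x)=\eta x$ elsewhere. Stencil failure at $x_0$ with scale $h_n$ is equivalent to $2t-1\le\lambda t^2$, where $t=\frac34\cdot2^n$. This holds for $t=3/4$ and for all $t\ge3/2$. □

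### 4.2 The Cost Below the Threshold

**Theorem 4** *Let $N\ge4$ and $\lambda<8/9$. For almost every $x_0$ with $\|x_0\|\le3\sqrt N/2$, and every $\Phi$ satisfying (10), coordinate search has*
$$
\limsup_{m\to\infty}\overline T_m\le14N\exp\Big((1+20\sqrt\lambda)\frac{\lambda N}{24}\Big).
$$
*There is a continuous $\Phi$ satisfying (10) such that, for almost every $x_0$,*
$$
\lim_{m\to\infty}\overline T_m\ge N^{-C}\Big(1+\frac{\lambda}{24+\epsilon_N}\Big)^N ,
$$
*where $C$ and $\epsilon_N$ are as in Theorem 2.*

*Proof.* Let $x_0$ be generic. Fix a scale with offset $u$, and let $y^*$ be as in the proof of Theorem 3. By (14), $y^*=y(u,A)$ for some $A$. For $i\in A$, (13) gives $c_i=2|y_i^*|-1\le\lambda$. Hence $\|y^*\|^2\le\|u\|^2+\lambda N$.

By (15) and (16), all moves from $y^*$ onward satisfy (3) with $\beta$ equal to
$$
\beta(u)=\frac{\gamma}{2(1-\gamma)}\min\Big\{\frac{9N}{16},\ \|u\|^2+\lambda N\Big\}\le\frac\lambda2 .
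$$
Lemma 2.1 and the bound of $2N$ on the earlier moves give $T_n\le7N\,2^{k_{\beta(u)}(u)}$.

We estimate the mean of $2^{k_{\beta(u)}(u)}$ for uniform $u$. Where $\|u\|^2\le N/12+N\sqrt\lambda/4$,
$$
\beta(u)\le\frac{\lambda}{24}\cdot\frac{1+3\sqrt\lambda+12\lambda}{1-\gamma}\le\beta^*:=\frac{\lambda}{24}(1+20\sqrt\lambda).
$$
By (2), this set contributes at most $e^{\beta^*N}$. Its complement has measure at most $e^{-2\lambda N}$, by the first tail bound in § 3.2. By (2) and the Cauchy-Schwarz inequality, the complement contributes at most
$$
(1+3\lambda/2)^{N/2}e^{-\lambda N}\le1 .
$$
Birkhoff's theorem gives the upper bound.

For the lower bound, take $\phi$ from Theorem 2 with $\beta=\lambda/(24+\epsilon_N)$. By (4), $-\gamma f_s\le\phi\le0$. Set $R(0)=0$ and
$$
R(x)=(1+\eta)\sqrt{1+\phi(x)/f_s(x)}\;x\qquad(x\ne0).
$$
The scalar factor lies in $[1-\eta,1+\eta]$, so $R$ is continuous and (10) holds. The objective is $(1+\eta)^2(f_s+\phi)$. Coordinate search is unchanged by a positive constant factor, so Theorem 2(c) applies. □

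**Remark:** For problem (10), Theorems 3 and 4 give two distinct noise thresholds. Both methods are guaranteed to converge from the ball of Theorem 3 exactly when $\lambda<8/9$, that is, for $\eta$ below about $2/(9N)$. Throughout this range, IFGN with $pmax=3$ halves its error bound in $O(N)$ evaluations. Within the same range, the worst-case average cost of coordinate search, for almost every initial iterate, is polynomial in $N$ if and only if $\eta=O(\log N/N^2)$. If $\eta N\to0$ and $\eta N^2/\log N\to\infty$, that cost is
$$
\exp\big((1+o(1))\,\eta N^2/6\big)
$$
evaluations per scale.
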